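# Information Access, Judgment, and Competition: When Hearing More About an Alternative Lowers Its Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Le Mens, Denrell, Kovács, and Karaman (2019) proved that popularity cannot lower long-run evaluations when popularity and current evaluations are substitutes in choice. They proposed that the mechanism also operates when popularity only makes information more accessible. We show that no general theorem of this kind is possible. We take their model, with two alternatives, bounded payoffs, and a constant updating weight $b\in(0,1)$, and let the learner receive occasional unbiased reports about the alternative she did not choose. She never overestimates an alternative on average, and this is the only restriction that survives. For every $b$, suitable payoffs and a suitable Luce choice rule make underestimation approximate any prescribed nonnegative continuous curve over a range of small report probabilities. Reports can also produce more underestimation than no reports, by a factor arbitrarily close to $1/b$ and by any number of payoff standard deviations. This can happen under logistic choice if the rival alternative is sometimes reported on, and under another Luce rule if it never is.

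*Keywords:* Information sampling; Learning; Hot stove effect; Popularity; Vicarious experience; Polarization

## 1. Introduction

Do people think better of an alternative when they hear more about it? The sampling approach to judgment suggests that they should, even if what they hear is unbiased. A learner who underestimates an alternative tends to avoid it, and so keeps her mistaken belief. This "hot stove effect" pushes evaluations downward (Denrell, 2005; Denrell & March, 2001). Information that arrives regardless of her choices gives such mistakes a chance to be corrected. The idea has shaped sampling accounts of risk taking and social influence (Denrell, 2007; Denrell & Le Mens, 2007).

Le Mens et al. (2019) identified conditions under which this reasoning is valid. Their learner chooses by a Luce rule in which attractiveness, $\alpha(\hat q,\pi)$, depends on a quality estimate $\hat q$ and on popularity $\pi$. If $\alpha$ is log-submodular (their condition (i)), the expected long-run estimate is non-decreasing in popularity. If $1/\alpha$ is submodular, a strong form of complementarity, it is non-increasing. In their concluding section, they extended the positive prediction, without proof, to settings where popularity leaves choice untouched and only increases access to information through friends, the press, or reviews.

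This looks like the most favorable case for the prediction, because a report adds to exposure only when the learner has chosen something else. We show that the prediction can nevertheless fail as completely as the hot stove effect permits. With suitable payoffs and a suitable Luce rule, the response of evaluations to rare reports can have any shape that stays below the true quality. We also show that reports can do worse than no reports, including under the logistic rule used in most applications.

Related work has established negative biases for broad classes of adaptive sampling policies (Denrell, 2024; Nie, Tian, Taylor, & Zou, 2018; Shin, Ramdas, & Rinaldo, 2019) and has quantified the bias of sample means under bandit algorithms (Wang, Chen, & Lu, 2026). The closest precedent is the negative effect in Le Mens et al. (2019), which requires exposure to be directed toward alternatives that are already liked. To our knowledge, it has not been shown that unbiased reports, arriving independently of the learner's beliefs, can deepen long-run underestimation in this model.

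## 2. Model

A learner chooses between two alternatives in periods $t=1,2,\dots$. Alternative 1 is the focal alternative and Alternative 2 is its rival. The first three components below are those of Le Mens et al. (2019). The fourth formalizes the channel they proposed.

*Payoffs.* The payoffs of Alternative $k$ are independent draws from a bounded distribution with mean $\mu_k$. They are independent across alternatives and have a common variance $\sigma^2>0$.

*Quality estimates.* Initially $\hat Q_{k,1}=\mu_k$. When the learner observes a payoff $Q_{k,t}$, she sets

$$\hat Q_{k,t+1}=(1-b)\hat Q_{k,t}+bQ_{k,t},\qquad 0<b<1. \tag{1}$$

Otherwise the estimate does not change.

*Choice rule.* She chooses Alternative 1 with probability

$$p_t=\frac{u(\hat Q_{1,t})}{u(\hat Q_{1,t})+u(\hat Q_{2,t})}, \tag{2}$$

where $u$ is positive, smooth, and strictly increasing. This is the Luce rule with $\alpha(\hat q,\pi)=e^{\pi}u(\hat q)$ and $\pi_1=\pi_2$, so condition (i) holds. Choice is *logistic* if $u(\hat q)=e^{s\hat q}$ with $s>0$.

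*Reports.* She observes the payoff of the alternative she chooses. If she does not choose Alternative $k$, she still observes a payoff from it with probability $\lambda_k$, independently of everything else. We call this a *report*. Making Alternative 1 more popular means increasing $\lambda_1$.

We study long-run underestimation, $B(\lambda_1)$, defined as the limit of

$$\frac1T\sum_{t=1}^T\left(\mu_1-E[\hat Q_{1,t}]\right) \tag{3}$$

as $T\to\infty$.¹ The proposed extension says that $B$ is non-increasing.

### 2.1. Theoretical predictions

The probability of observing Alternative 1 is $r_t=\lambda_1+(1-\lambda_1)p_t$. This equals the Luce probability obtained by giving that alternative the attractiveness

$$\frac{u(\hat q_1)+\lambda_1u(\hat q_2)}{1-\lambda_1}.$$

For every value of $\hat q_2$, this expression is log-submodular in $(\hat q_1,\lambda_1)$. Access and evaluations are therefore substitutes in the sense of condition (i), whatever the learner believes about the rival. If the rival were riskless, the positive prediction would follow.²

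Two parts of the familiar picture remain true when the rival is uncertain.

**Proposition 1** For every $u$, $b$, and pair of report probabilities:

(i) $E[\hat Q_{1,t}]\le\mu_1$ in every period, and hence $B(\lambda_1)\ge0$.

(ii) If $\lambda_1>0$, then $B(\lambda_1)\le\sigma\sqrt{\dfrac{b}{2-b}}\;\dfrac{1-\lambda_1}{2\sqrt{\lambda_1}}$.

*Proof* Appendix S1.1.

Thus the bias is never positive, and it can be many standard deviations in size only when reports are rare. Our main result is that, when reports are rare, nothing more can be said about its shape.

**Theorem 1** Fix $b\in(0,1)$, $\sigma>0$, $R>1$, $\varepsilon>0$, and a continuous function $f:[1,R]\to[0,\infty)$. For every sufficiently small $\lambda_0>0$, there are a function $u$ and two bounded payoff distributions with variance $\sigma^2$ such that

$$|B(z\lambda_0)-f(z)|<\varepsilon\qquad\text{for all }z\in[1,R]\text{ and all }\lambda_2\in[0,1].$$

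*Proof* Appendix S1.3.

Together with Proposition 1(i), this is an exact characterization: a continuous function can be approximated in this way if and only if it is nonnegative. For example, a 1% increase in the frequency of reports can turn an almost unbiased evaluation into one that is 100 standard deviations too low. A further 1% increase can undo the damage, and this can be repeated any finite number of times.

The explanation lies in timing. After a bad experience, an estimate needs a certain number of observations to recover. Suppose that a setback of the rival opens a window during which the learner is willing to try Alternative 1. She keeps trying it until she is disappointed, and then her estimate begins to recover.

If reports are infrequent, the window closes before the recovery is complete, and she is not disappointed again. If they are frequent, she recovers and is disappointed again early, while she still tries Alternative 1 often enough to correct the error quickly. At an intermediate frequency, the second disappointment comes just before the window closes, and it lingers. The size of the setback determines which frequency is harmful. Mixing setbacks of different sizes produces any desired curve.

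Theorem 1 compares positive levels of access. The next result starts from the original model, in which there are no reports about either alternative.

**Theorem 2** Let $\lambda_2=0$. For every $b\in(0,1)$, $\varepsilon>0$, and $M>0$, there are a function $u$, two-point payoff distributions with a common variance $\sigma^2$, and $\lambda\in(0,1)$ such that

$$B(0)>0,\qquad B(\lambda)>\left(\frac1b-\varepsilon\right)B(0), \tag{4}$$

and

$$B(\lambda)-B(0)>M\sigma. \tag{5}$$

*Proof* Appendix S1.4.

For this learner, the theorem of Le Mens et al. (2019) guarantees that popularity cannot lower the evaluation if it operates through choice. Operating through reports, it lowers the evaluation by an arbitrarily large amount. The reports synchronize her two estimates, so that she tends to settle on the rival just after a bad experience with Alternative 1. The construction borrows the idea of phase locking from the theory of forced oscillators (Pikovsky, Rosenblum, & Kurths, 2001).

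## 3. Application to logistic choice

The preceding results use specially constructed functions $u$. We now show that a negative effect also arises under logistic choice, for a broad class of payoff distributions of the focal alternative.

Let $Z_0,Z_1,\dots$ be the stationary sequence of estimates of someone who observes Alternative 1 in every period. For a threshold $y$, let $\tau$ be the first $j\ge0$ with $Z_j<y$. Define

$$\Phi_0(y)=\mu_1-E[Z_\tau],\qquad \Phi_1(y)=\mu_1-E[Z_0\mid Z_0<y]. \tag{6}$$

The first quantity is the average error when the estimate first falls below the threshold. The second is the average error over all estimates below it.

**Lemma 1** Fix $b\in(0,1)$, $\lambda_2\in(0,1]$, and a bounded, non-degenerate payoff distribution for Alternative 1. Suppose that $0<P(Z_0<y)<1$ and $P(Z_0=y)=0$. For every $\varepsilon>0$, there are a three-point distribution for the rival with the same variance, a sensitivity $s$, and $\lambda\in(0,1)$ such that, under logistic choice,

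$$|B(0)-\Phi_0(y)|<\varepsilon,\qquad |B(\lambda)-\Phi_1(y)|<\varepsilon .$$

*Proof* Appendix S1.5.

**Theorem 3** Let choice be logistic, and fix $b\in(0,1)$, $\lambda_2\in(0,1]$, and $\varepsilon>0$.

(i) Let Alternative 1 have any bounded payoff distribution without an atom at the top of its support. Then (4) holds for some rival with the same variance, some $s$, and some $\lambda\in(0,1)$.

(ii) For every $M>0$, there are three-point payoff distributions with a common variance, and values of $s$ and $\lambda$, for which both (4) and (5) hold.

*Proof* Appendix S1.6.

In these examples, a learner without reports keeps a mild error as long as a severe one. Both last until a collapse of the rival sends her back to Alternative 1. Reports correct a mild error quickly and a severe error slowly. After each correction, she resumes sampling until she is disappointed again. Reports thus exchange mild errors for severe ones, a form of length-biased sampling.

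### 3.1. Numerical illustration

Suppose that a hotel stay normally pays 0 but on rare occasions goes wrong. Of the bad stays, 98% pay $-1$ and 2% pay $-100$. Take $b=.5$ and $y=-.375$. As bad stays become rare, Eq. S5 in the appendix gives $\Phi_0\to1.49$ and $\Phi_1\to2.18$. Against the rival of Lemma 1, unbiased reports about this hotel increase its underestimation by about 46%.

## 4. Implications for attitude polarization

Le Mens et al. (2019) explained disagreement between groups by differences in what their members sample. One might expect the group that hears most about an alternative to think best of it. This does not follow from the model.

**Proposition 2** Fix $b\in(0,1)$ and $\sigma>0$. Consider finitely many groups whose probabilities of receiving reports about Alternative 1 stand in prescribed, distinct, positive proportions. For any ranking of the groups, there are a function $u$, payoff distributions, and an overall scale of report probabilities, all common to the groups, that put their long-run evaluations of Alternative 1 in that order. The gaps can be made arbitrarily large, whatever access each group has to Alternative 2.

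*Proof* Appendix S1.3.

## 5. Discussion and conclusion

The results do not contradict the theorem of Le Mens et al. (2019). They show where it stops. When every observation comes from a Luce choice, substitutability determines the direction of the effect of popularity. Once reports are added, the probability of observation can satisfy the same condition at every pair of estimates while the long-run response has an arbitrary shape. Evidence that popularity mainly increases exposure among dissatisfied customers is therefore not enough to establish a positive effect through reviews or word of mouth.

Our examples are worst cases. They use rare events and long horizons, and they do not show that negative effects are common. Theorem 1 allows $u$ to be chosen, and we have not proved it for logistic choice. Nor do we claim that the factor $1/b$ in Theorems 2 and 3 is the largest possible. Whether more access can lower evaluations when choice is logistic and both payoff distributions are normal remains open.## Notes

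1. We do not need this average to converge. Every assertion about $B$ is proved for all its limit points.
2. With a riskless rival, $r_t=r_{\lambda_1}(\hat Q_{1,t})$, and an estimate $q$ is held for $1/r_{\lambda_1}(q)$ periods on average. The long-run law is therefore the stationary law under full observation, reweighted by $1/r_{\lambda_1}$. For $\lambda<\lambda'$, the ratio $r_\lambda/r_{\lambda'}$ increases in $q$, so the mean increases with access.

## Supporting Information

### Appendix S1. Proofs

Write $\beta=1-b$, $X_t=\hat Q_{1,t}$, and $Y_t=\hat Q_{2,t}$. Each estimate stays in the convex hull of its payoffs. A common increasing affine transformation of the payoffs can be absorbed in $u$, or in $s$, and it rescales $B$ and $\sigma$ by the same factor.

### S1.1. Proof of Proposition 1

**Part (i).** We adapt the monotonicity method of Nie et al. (2018) and Shin et al. (2019). Draw in advance, independently:

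- the successive observed payoffs $\xi_1,\xi_2,\dots$ of Alternative 1, and those of Alternative 2;
- indicators $I_j$ that the $j$th choice of Alternative 2 brings a report on Alternative 1, and indicators $I'_j$ for the reverse;
- uniform variables $U_t$, with Alternative 1 chosen when $U_t\le p_t$.

If Alternative 1 has been chosen $c$ times in $t$ periods, the two numbers of observations are

$$c+\sum_{j\le t-c}I_j\qquad\text{and}\qquad t-c+\sum_{j\le c}I'_j .$$

Given the draws, both estimates are thus functions of $(t,c)$. The first count is non-decreasing in $c$.

Increase one payoff $\xi_i$. At each $(t,c)$, this weakly increases the probability of choosing Alternative 1. Since $c$ grows by 0 or 1 per period, the new path of $c$ never falls below the old one. Hence $N_t$, the number of observations of Alternative 1 before period $t$, is non-decreasing in $\xi_i$. The event $\{N_t\ge i\}$ does not depend on $\xi_i$. In the sum

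$$X_t-\mu_1=\sum_{i<t}(\xi_i-\mu_1)\,b\beta^{N_t-i}\,\mathbf 1\{N_t\ge i\},$$

the weight on $\xi_i-\mu_1$ is therefore non-increasing in $\xi_i$. Conditional on the other draws, each term has nonpositive expectation.

**Part (ii).** Let $D_t=X_t-\mu_1$ and $v=b\sigma^2/(2-b)$. Eq. 1 gives

$$E[D_{t+1}-D_t]=-bE[r_tD_t],\qquad E[D_{t+1}^2-D_t^2]=-b(2-b)E[r_t(D_t^2-v)].$$

Let $\langle\cdot\rangle$ denote limits of time-averaged expectations along a subsequence on which they exist. Since $D_t$ is bounded, $\langle rD\rangle=0$ and $\langle rD^2\rangle=v\langle r\rangle$. By the Cauchy–Schwarz inequality,

$$\langle D\rangle^2=\big\langle(1-r/\langle r\rangle)D\big\rangle^2\le v\big(\langle r\rangle\langle 1/r\rangle-1\big).$$

Since $\lambda_1\le r\le1$, we have $r+\lambda_1/r\le1+\lambda_1$. Thus $\langle r\rangle\langle1/r\rangle\le(1+\lambda_1)^2/(4\lambda_1)$, which gives the bound. ∎

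### S1.2. A construction used for Theorems 1 and 2

Alternative 1 pays $-1$ (a *loss*) with probability $\eta$, and 0 otherwise. Its variance is $\sigma_\eta^2=\eta(1-\eta)$. A loss observed when $X$ is near 0 takes $X$ near $-b$. Another $j$ observations without a loss take it near $-b\beta^j$, which we call *stage* $j$.

Alternative 2 pays $c-dV$, where $V\ge0$ is bounded and is positive (a *setback*) with probability $\kappa$. Choose $d>0$ so that the variance is $\sigma_\eta^2$, and $c$ so that all payoffs exceed 1. Define a clock $\ell$ by

$$Y=c-d\,b\beta^{\ell}.$$

The clock is increasing in $Y$. It rises by 1 at each observation that is not a setback. A setback $V=\beta^{-h}$, observed when $\ell\ge0$, resets it to $-h+o(1)$ as $h\to\infty$.

The parameters will depend on a large number $n$. We prescribe increasing levels for $u$ on finitely many disjoint closed intervals, writing $u\approx A$ to mean $A\le u\le(1+1/n)A$. For large $n$, a smooth, strictly increasing $u$ meeting these requirements exists.

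In both constructions $p_t=o(1)$ uniformly over all states. Consequently, for every $\lambda_2$, the rival is observed with probability $1-o(1)$ in each period, and a setback with probability $\kappa(1-o(1))$.

A *cycle* begins just after an observed setback and ends with the next one. Its *active part* lasts until $u(Y)\ge n^3$, or until the cycle ends. Any remainder is its *resting part*.

During the resting part, we will have $p_t\le\zeta$ with $\zeta/\kappa^2=O(1)$. Couple it with an *ideal rest*, in which the rival is always chosen. They differ with probability $O(\zeta/\kappa)$, and after separating each lasts $O(1/\kappa)$ more periods on average. In an ideal rest, the expected error is multiplied by $1-b\lambda_1$ each period, independently of the duration. Therefore, for a resting part that starts at $X=x$,

$$E\sum_{t\text{ in rest}}(\mu_1-X_t)=\frac{\mu_1-x}{1-(1-\kappa)(1-b\lambda_1)}+O(1). \tag{S1}$$

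### S1.3. Proofs of Theorem 1 and Proposition 2

After replacing $f$ by $f/\sigma$, it suffices to make $B/\sigma_\eta$ approximate $f$. Adding a small constant, we may assume $f>0$. Extend $f$ to a positive continuous function on $[1,2R]$. Let $F$ be its integral and let $W$ have density $f/F$.

**Step 1: Parameters.** Fix $\theta\in(0,1/2)$, $a\ge2R$, and an integer $J\ge2$. Put

$$n=1/\lambda_0,\qquad \lambda_1=z/n,\qquad \eta=n^{-1/4},\qquad \kappa=\frac{F\sigma_\eta}{\theta n},\qquad L=\frac{nJ\theta}{a}.$$

Each setback has size $V=\beta^{-nJ/(a+W)}$, with an independent copy of $W$. Prescribe $u$ as follows.

| Range | Name | Level of $u$ |
|---|---|---|
| $-1\le X\le-b\beta^{J-2/3}$ | low zone | $1$ |
| $-b\beta^{J-1/3}\le X\le0$ | high zone | $n^{3/4}$ |
| $\ell\le0$ | Phase 1 | $n/a$ |
| $1\le\ell\le L$ | Phase 2 | $n^{5/4}$ |
| $\ell\ge L+1$ | rest | $n^3$ |

Stages $0,\dots,J-1$ are interior to the low zone, and stage $J$ is interior to the high zone. We have $p_t=O(n^{-1/4})$, $\kappa\asymp n^{-9/8}$, and $\zeta=O(n^{-9/4})$, as S1.2 requires.

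In Steps 2–4, $n\to\infty$ with $\theta,a,J$ fixed. All estimates are uniform in $z\in[1,R]$, $\lambda_2$, and the history.

**Step 2: Almost all cycles start afresh.** We always have $\ell\ge-nJ/a-O(1)$, so an active part requires only $O(n)$ observations of the rival. Its length divided by $n$ has a bounded second moment. It is interrupted by a setback with probability $O(\kappa n)=o(1)$. Together with Eq. S1, this shows that the expected sum of $\mu_1-X_t$ over any cycle is $O(n)$.

Call a cycle *fresh* if the preceding cycle reached its resting part and ended with $X$ in the high zone. In an ideal rest, the number $N$ of reports is independent of their contents. It tends to infinity in probability because $\lambda_1/\kappa\to\infty$. At the end of the rest, $E|X|\le E[\beta^N]+\eta\to0$. Thus, given the history at the start of any cycle, the next cycle is fresh with probability $1-o(1)$.

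**Step 3: The limit of a fresh cycle.** Measure time in units of $n$ periods. The lengths of Phases 1 and 2 converge to $J/(a+W)$ and $J\theta/a$. The transitions between levels of $u(Y)$ take negligible time.

In either phase, an estimate in the high zone is sampled with probability at least $n^{-1/2}/2$ per period. It stays in that zone until a loss, which takes $O(n^{3/4})=o(n)$ periods on average. The number of observations preceding the loss tends to infinity in probability, so the loss leaves $X=-b+o(1)$. With probability $1-o(1)$, the next $J$ observations contain no loss and return $X$ to the high zone.

In the low zone, the probability of an observation is $(a+z+o(1))/n$ in Phase 1 and $(z+o(1))/n$ in Phase 2. Outside a vanishing amount of time, the estimate therefore converges in distribution to

$$-b\beta^{\,N(t)\bmod J},$$

where $N$ is a Poisson process with rate $a+z$ in Phase 1 and rate $z$ in Phase 2. The convergence also holds at the end of Phase 2, since $N$ almost surely has no jump at that instant.

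Let $N_1$ and $N_2$ be the counts at the ends of the two phases. We have $\mu_1\to0$, and Step 2 gives uniform integrability. By Eq. S1, the expected sum of $\mu_1-X_t$ over a fresh cycle is $n(\Psi_J(z)+o(1))$, where

$$\Psi_J(z)=E\left[\int_{\text{Phases 1 and 2}}b\beta^{\,N(t)\bmod J}\,dt+\frac{\beta^{\,N_2\bmod J}}{z}\right].$$

This expectation includes $W$, which is independent of the starting time of the cycle and of whether it is fresh.

**Step 4: Summing over cycles.** The expected number of cycles begun by period $T$ is $(1+o(1))\kappa T$. By Step 2, a fraction $o(1)$ of this expectation comes from cycles that are not fresh. The initial stretch and the incomplete final cycle contribute an expected amount that is bounded in $T$. Hence every limit point in Eq. 3 satisfies

$$\frac{B(z\lambda_0)}{\sigma_\eta}=\frac{\kappa n}{\sigma_\eta}\big(\Psi_J(z)+o(1)\big)=\frac F\theta\,\Psi_J(z)+o(1). \tag{S2}$$

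**Step 5: Recovering $f$.** Define

$$\Gamma(k)=\sum_{i=0}^{k-1}b\beta^{\,i\bmod J}=\lfloor k/J\rfloor(1-\beta^J)+1-\beta^{\,k\bmod J}.$$

The expected sum of a function of the state over the jumps of a Poisson process equals the rate times its expected time integral. Thus

$$\Psi_J(z)=\frac{E[\Gamma(N_1)]}{a+z}+\frac{E\big[\Gamma(N_2)-\Gamma(N_1)+\beta^{\,N_2\bmod J}\big]}{z}.$$

As $J\to\infty$, the ratios $N_i/J$ converge in mean square to

$$x_1=\frac{a+z}{a+W},\qquad x_2=x_1+\frac{z\theta}{a}.$$

These satisfy $0<x_1<x_2<2$. Since $W$ has a density, neither equals 1, almost surely. It follows that $\Gamma(N_i)\to1+\mathbf 1\{x_i>1\}$ and $\beta^{N_2\bmod J}\to0$ in mean. Therefore

$$\Psi_J(z)\longrightarrow\frac{1+P(W<z)}{a+z}+\frac1z\,P\big(z<W<z+z\theta(1+W/a)\big).$$

Multiply by $F/\theta$ and let $a\to\infty$. The limit is

$$\frac1{\theta z}\int_z^{(1+\theta)z}f(w)\,dw,$$

which tends to $f(z)$ as $\theta\to0$.

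Each of these three limits holds along any convergent sequence of values of $z$ and is continuous in $z$. Each is therefore uniform on $[1,R]$. Choose $\theta$, then $a$, then $J$. Eq. S2 gives the theorem for all sufficiently large $n$. ∎

For Proposition 2, normalize the given proportions to be distinct points of an interval $[1,R]$. Apply Theorem 1 to a nonnegative piecewise linear $f$ whose values at these points are widely separated and in the reverse of the desired order. ∎

### S1.4. Proof of Theorem 2

Fix $z\ge0$, $\Theta>0$, and an integer $J>\Theta$. Put $\Pi=\Theta+J^{-1/4}$. Use S1.2 with

$$\eta=n^{-1/8},\qquad\kappa=1/n,\qquad\lambda_1=z/n,$$

and setbacks of size $V=\beta^{-\sqrt n}$. Prescribe $u$ as follows.

| Range | Level of $u$ |
|---|---|
| $-1\le X\le-b\beta^{1/3}$ (stage 0) | $1$ |
| $-b\beta^{2/3}\le X\le-b\beta^{J+1/3}$ (stages $1,\dots,J$) | $J/\Theta$ |
| $-b\beta^{J+2/3}\le X\le0$ (high zone) | $n^{1/4}$ |
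| $\ell\le0$ | $\sqrt n/\Pi$ |
| $\ell\ge1$ (rest) | $n^3$ |

Neither the payoffs nor $u$ depend on $z$. We have $p_t=O(n^{-1/4})$ and $\zeta=O(n^{-11/4})$, as S1.2 requires.

**Step 1: Reduction to a finite chain.** Let $n\to\infty$, and measure an active part in units of $\sqrt n/\Pi$ periods. Its length tends to $\Pi$. With probability $1-o(1)$, it contains no report and no setback. In these units, Alternative 1 is sampled at rate $u(X)(1+o(1))$. In the high zone, losses arrive at a rate of order $n^{1/8}$.

As in S1.3, the limiting stage therefore moves around the circle

$$0\to1\to\dots\to J\to0.$$

It leaves stage 0 at rate 1 and every other stage at rate $J/\Theta$.

In a resting part, the number of reports converges to a geometric variable with mean $z$, which is zero with probability $1/(1+z)$. With probability $1-o(1)$, none of them is a loss. Each advances the stage by one. If the stage passes $J$, it returns to 0 at the start of the next active part.

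The stages at the starts of successive rests thus form, in the limit, a Markov chain on $\{0,\dots,J\}$ with positive transition probabilities. Let $\nu$ be its stationary law.

From any initial $X$, a bounded number of observations without a loss leads to the high zone, and observations occur at a limiting rate of at least 1. Each cycle therefore has a probability bounded away from zero of bringing the process onto this chain. Letting first $n\to\infty$ and then $k\to\infty$, the stage at the rest $k$ cycles later has law tending to $\nu$, uniformly in the initial state.

Active parts last $o(n)$ periods on average. Apply Eq. S1 and sum over cycles as in S1.3, conditioning each on the history $k$ cycles earlier. This gives

$$B(z/n)\longrightarrow\frac{b}{1+bz}\sum_{j=0}^J\nu_j\beta^j. \tag{S3}$$

**Step 2: No reports.** When $z=0$, $\nu$ is proportional to the mean holding times on the circle. Hence $\nu_0=1/(1+\Theta)$ and $\nu_j=\Theta/(J(1+\Theta))$ for $j\ge1$. As $J\to\infty$, the right side of Eq. S3 tends to $b/(1+\Theta)$.

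**Step 3: Reports.** Let $z>0$. We compute $\nu_0$ as the reciprocal of the mean return time to 0. Join the active parts end to end, so that rests occur at multiples of $\Pi$. Start with a rest at stage 0, and let $J\to\infty$.

With probability $z/(1+z)$, this rest brings a report. The remaining journey to stage 0 then takes time $\Theta+O_P(J^{-1/2})$. The estimate arrives about $J^{-1/4}$ before the next rest and is still there when the rest begins, with probability tending to 1. In this case the return time tends to 1.

Otherwise, the estimate leaves stage 0 after an exponential time. Each journey through the other stages takes time tending to $\Theta$, since reports remove only $O_P(1)$ of its $J$ steps. Let $S_0=0<S_1<S_2<\dots$ be the points of a Poisson process of rate 1. In the limit, stage 0 is occupied during the intervals

$$[\,i\Theta+S_i,\ i\Theta+S_{i+1}\,],\qquad i=0,1,\dots$$

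The first positive multiple of $\Theta$ in one of these intervals is $(i+1)\Theta$, where $S_i<\Theta<S_{i+1}$. Almost surely, no positive multiple of $\Theta$ is an endpoint. The return time therefore converges in distribution to 1 plus a Poisson variable with mean $\Theta$.

The means converge as well. From any state, Markov's inequality shows that stage 0 is reached within time $2\Theta$ with probability at least $1/2$. It is then held until the next rest with probability at least $e^{-\Pi}$. Return times consequently have geometric tails, uniformly in $J$. Thus

$$\frac1{\nu_0}\longrightarrow\frac z{1+z}+\frac{1+\Theta}{1+z}=\frac{1+z+\Theta}{1+z}.$$

**Step 4: Comparison.** Keep only the term $j=0$ in Eq. S3. As $n\to\infty$ and then $J\to\infty$, the ratio $B(z/n)/B(0)$ has lower limit at least

$$\frac{1+z}{1+bz}\cdot\frac{1+\Theta}{1+z+\Theta}. \tag{S4}$$

With $\Theta=z^2$, this tends to $1/b$ as $z\to\infty$. Fix $z$, and then $J$, so that the limiting ratio in Eq. S3 exceeds both 1 and $1/b-\varepsilon$. As $n\to\infty$, the difference $B(z/n)-B(0)$ has a positive limit, while $\sigma_\eta\to0$. Both (4) and (5) hold for large $n$. ∎

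### S1.5. Proof of Lemma 1

Normalize the payoffs of Alternative 1 to lie in $[0,1]$. Choose $\Delta$ so large that, with $y^*=y+\Delta$,

$$y^*-\Delta\beta^{-1/2}<-1,\qquad y^*-\Delta\beta^{1/2}>2.$$

Let $m$ be a large integer. The rival pays:

- $y^*-\Delta/b$ with probability $\kappa^{2/3}$ (a *small setback*);
- $y^*-\Delta\beta^{-m-1/2}/b$ with probability $\kappa$ (a *large setback*);
- $y^*$ otherwise.

If $\kappa=w\beta^{2m}$, the variance tends to $w\Delta^2/(b^2\beta)$. By continuity, we can therefore choose $\kappa\asymp\beta^{2m}$ so that it equals $\sigma^2$. Set $s=m^2$ and $\lambda=\kappa^{5/6}$.

**Step 1: A likely event.** Draw a rival payoff and a report indicator for every period in advance. Start from any pair of estimates in the payoff ranges and consider $C/\kappa$ periods, with $C$ fixed. As $m\to\infty$, the following hold with probability tending to 1, uniformly in the initial state.

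- Setbacks are more than $m^2$ periods from each other and from the start. The failure probability is $O(m^2\kappa^{1/3})$.
- The rival is observed at least $\lambda_2m^2/2$ times in every stretch of $m^2$ periods. The failure probability is $O(\kappa^{-1}e^{-\lambda_2m^2/8})$.
- Whenever $|X-Y|\ge m^{-1/2}$, the alternative with the higher estimate is chosen. The failure probability is $O(\kappa^{-1}e^{-m^{3/2}})$.

On this event, $Y$ is within $1/m$ of $y^*$ before each setback, so every setback is observed. A small setback puts $Y$ within $1/m$ of $y$ until the rival is next observed. A large setback puts $Y$ below $-1$ until the rival has been observed $m+1$ more times. At all other times after the first $m^2$ periods, $Y>2$ and the rival is chosen.

**Step 2: $\lambda_1=0$.** With probability $1-e^{-C}-o(1)$, there is a large setback. Condition on the rival's payoffs and consider the last one. It forces at least $m+1$ observations of Alternative 1. Their number is determined by the reports on the rival, independently of the payoffs of Alternative 1. The resulting estimate therefore converges in distribution to $Z_0$.

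Afterward, apart from near ties, Alternative 1 is sampled only after small setbacks and only while its estimate exceeds $y$. Each small setback produces at least one such observation until the estimate falls below $y$. The number of remaining small setbacks tends to infinity in probability. By ergodicity, $\tau$ is finite, and almost surely no $Z_j$ equals $y$. Near ties thus have vanishing probability, and the final estimate converges in distribution to $Z_\tau$.

The expected estimate after $\lfloor C/\kappa\rfloor$ periods is within $e^{-C}+o(1)$ of $E[Z_\tau]$, from every initial state. By the Markov property, the same holds in all later periods. Take $C$, and then $m$, large.

**Step 3: $\lambda_1=\lambda$.** Measure time in units of $1/\lambda$ periods and consider a window of length $C$. Since $\kappa/\lambda\to0$, it contains no large setback with probability $1-o(1)$. Discard the first $m^2$ periods, which take time $o(1)$. Let $X_{(0)},X_{(1)},\dots$ be the subsequent estimates, indexed by observations.

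Generate reports using a new geometric waiting time $E_j$ after each observation. In the new units these waiting times are independent, have mean 1, converge to exponential variables, and are independent of the sequence $(X_{(j)})$.

Fix $\delta>0$. The time spent at $X_{(j)}$ is at most $E_j$. It equals $E_j$ if $X_{(j)}<y-\delta$. If $X_{(j)}>y+\delta$, it tends to zero in probability, because small setbacks arrive at rate $\kappa^{2/3}/\lambda\to\infty$.

Driving both sequences by the same payoffs gives $|X_{(j)}-Z_j|\le\beta^j$. Let $m\to\infty$ and then $k\to\infty$, and apply the ergodic theorem to $(Z_j,E_j)$. Divided by $k$, the total time spent at the first $k$ estimates and the integral of $X$ over that time approach

$$P(Z_0<y)\qquad\text{and}\qquad E[Z_0\mathbf 1\{Z_0<y\}],$$

respectively, up to errors of at most $P(|Z_0-y|\le2\delta)$. These errors vanish as $\delta\to0$.

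For large $C$ and then large $m$, the expected average of $X$ over the window is therefore arbitrarily close to $E[Z_0\mid Z_0<y]$, uniformly in the initial state. Applying this to consecutive windows proves the second estimate. Both estimates hold for all sufficiently large $m$, so one rival and one value of $s$ serve for both. ∎

### S1.6. Proof of Theorem 3

By Lemma 1, it suffices to establish the strict inequalities for $\Phi_0$ and $\Phi_1$.

**Part (i).** Normalize the top of the support to 1, and let $y\uparrow1$ through points that are not atoms of $Z_0$. Then $\gamma=P(Z_0>y)$ is positive and tends to 0. We have

$$\Phi_1(y)=\frac{E[(Z_0-\mu_1)\mathbf 1\{Z_0>y\}]}{1-\gamma}\sim\gamma(1-\mu_1)$$

and

$$\Phi_0(y)=E[(Z_0-Z_\tau)\mathbf 1\{Z_0>y\}].$$

For $Z_1$ to exceed $y$, the next payoff $\xi$ must exceed $1-(1-y)/b$. This has probability tending to 0, because there is no atom at 1. Given $Z_0>y$, it follows that $\tau=1$ with probability tending to 1, in which case $Z_0-Z_\tau=b(Z_0-\xi)$. All variables are bounded, so $\Phi_0(y)\sim\gamma b(1-\mu_1)$. Hence $\Phi_0>0$ for $y$ near 1, and $\Phi_1/\Phi_0\to1/b$.

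**Part (ii).** Let Alternative 1 pay $0$, $-1$, and $-D$ with probabilities $1-\eta$, $\eta(1-h)$, and $\eta h$, where $D>1$ and $0<h<1$. Let $\eta\to0$ along a sequence. Choose $y\in(-b,-b\beta)$, avoiding the points $-bD\beta^j$ and the countably many atoms of $Z_0$ along that sequence. Let $J$ be the number of integers $j\ge0$ with $-bD\beta^j<y$.

As $\eta\to0$, both $\mu_1$ and $Z_0$ tend to 0, the latter in probability. The first loss then takes the estimate below $y$. This determines the limit of $\Phi_0$.

For $\Phi_1$, payoffs older than a sufficiently large fixed lag have an arbitrarily small influence on $Z_0$. Two losses within that lag have probability $O(\eta^2)$. Up to that probability, $Z_0<y$ exactly when the latest payoff was $-1$ or one of the latest $J$ payoffs was $-D$. Therefore

$$\Phi_0\to b(1-h+hD),\qquad \Phi_1\to\frac{b(1-h)+hD(1-\beta^J)}{1-h+hJ}. \tag{S5}$$

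Take $h=D^{-1/2}$. As $D\to\infty$, we have $J\to\infty$ and $J=O(\log D)$, so the ratio of the second limit to the first tends to $1/b$. Fix $D$ so that this ratio exceeds both 1 and $1/b-\varepsilon$. Then $\Phi_1-\Phi_0$ has a positive limit as $\eta\to0$, while $\sigma\to0$. This gives (4) and (5). ∎
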